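# How many scatterers can multiple measurement vector imaging recover in an interval?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of $\ell_{1,2}$ minimization in the multiple measurement vector (MMV) model of synthetic aperture radar (SAR). The sub-aperture is linear and uniformly sampled, and the scatterers lie in an interval of $L$ Rayleigh lengths. The minimization runs over the whole unambiguous window, assumed at least twice as long. Given sufficiently many views, the largest number of scatterers with orthogonal reflectivity rows that can be recovered exactly is
$$L+\frac{\log^2L}{2\pi^2}+O(\log L).$$
We prove the upper bound for arbitrary positions and construct scenes that attain it. For a single view, the largest support on which all reflectivities are recovered has $L/2+\log^2L/(2\pi^2)+O(\log L)$ points. Orthogonal rows therefore gain an asymptotic factor of exactly two. We also bound the amplitude of inexact reconstructions, and show that MMV over short sub-apertures can lose almost all the amplitude of a scene that $\ell_1$ minimization over the full aperture recovers exactly.

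## 1. Introduction

The reflectivity of a radar target often depends on the direction from which it is seen. One way to account for this is to divide the synthetic aperture into sub-apertures, called views, and assign a reflectivity to each. The unknown is then a matrix with one row per location and one column per view. The MMV method estimates it by minimizing the sum of the Euclidean norms of its rows [3].

Borcea and Kocyigit [2] estimate the error of this method through a multiple view interaction coefficient. For $k$ scatterers with orthogonal rows and interactions of comparable size, this coefficient is smaller than its single view counterpart by a factor of order $\sqrt k$. They also show that the rows are nearly orthogonal once the scatterers are well separated on the resolution scale of the full aperture. They leave open whether MMV then gives reconstructions similar to those of single measurement vector (SMV) minimization over that aperture [2, section 3.3].

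Known guarantees of exact recovery mostly assume a minimum separation. For large arrays, about four Rayleigh lengths suffice for one view [4] or several [15], and this was lowered to $2.52$ in [6]. Random rows reduce the number of samples needed at separation four [14]. In the other direction, long equispaced sets with spacing a fixed fraction below one Rayleigh length are exponentially ill conditioned [12]. The closest converse is due to Ferreira Da Costa and Dai [7]. They give an equispaced set filling the window, with spacing tending to two Rayleigh lengths, on which SMV fails for some reflectivities.

We ask how many scatterers can be recovered in an interval when their positions are chosen as favorably as possible. The answer limits every possible guarantee of exact recovery for orthogonal rows. It also limits every guarantee whose hypotheses ignore the signs of the rows, as the interaction coefficient does.

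The leading terms $L$ and $L/2$ are attained by equispaced scenes and are suggested by Landau's density theorem [9]. That theorem allows a stable interpolation set only $O(\log L)$ extra points. We show that exact recovery allows order $\log^2L$ extra points, and we find the constant. Squared logarithms are also suggested by the eigenvalue asymptotics in [10]. They occur in Kulikov's bound for Fourier interpolation formulas [8], where their order was recently shown to be necessary [16]. Those results concern different problems and are not used here. To our knowledge, the two-term asymptotics below are new even for a single view.

Section 2 states the results, and section 3 applies them to SAR. The proofs are in section 4, except for one lemma proved in the appendix. Section 5 is a summary.

## 2. Theory

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

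### 2.1. Preliminaries

We measure the cross-range coordinate $t$ in Rayleigh lengths of a sub-aperture (see section 3.1). With $P+1$ antenna positions, the sensing vectors are
$$g(t)=\frac1{\sqrt{P+1}}\big(e^{-2\pi i\xi_nt}\big)_{n=0}^{P},\qquad \xi_n=\frac nP-\frac12. \tag{2.1}$$
Since $g(t+P)=\pm g(t)$, the unambiguous window is $\Omega=[0,P)$.

A *scene* $X$ consists of distinct points $t_j\in\Omega$ and nonzero rows $x_j\in\mathbb C^{1\times N_v}$, where $N_v$ is the number of views. We write
$$GX=\sum_jg(t_j)x_j,\qquad \|X\|_{1,2}=\sum_j\|x_j\|_2,\qquad \|X\|_F^2=\sum_j\|x_j\|_2^2.$$
The true scene has $k<\infty$ points. Competing scenes $Z$ may have countably many, anywhere in $\Omega$. For noise $W$ with $\|W\|_F\le\varepsilon$, an MMV reconstruction $X^\varepsilon$ is a solution of
$$\text{minimize }\|Z\|_{1,2}\quad\text{subject to }\|GZ-GX-W\|_F\le\varepsilon.$$
Let $\mathcal N(X)=\min\{\|Z\|_{1,2}:GZ=GX\}$. At every noise level,
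$$\|X^\varepsilon\|_{1,2}\le\mathcal N(X)\le\|X\|_{1,2}. \tag{2.2}$$

We call $X$ *recoverable* if $\mathcal N(X)=\|X\|_{1,2}$, and *uniquely recoverable* if it is the only minimizer. Our upper bounds assume the first property, and our examples have the second. A *sign change* of $X$ multiplies each row by $+1$ or $-1$.

### 2.2. Resolution limits

Throughout, $L\ge2$, $P\ge2L$ and
$$\Psi(L)=L+\frac{\log^2L}{2\pi^2}.$$

#### 2.2.1. A bound for arbitrary positions

The first theorem, proved in section 4.3, assumes nothing about the separation of the points or the number of views.

**Theorem 2.1.** *Let $X$ have $k$ points, all in $[0,L]$. If its rows are orthogonal, then*
$$\mathcal N(X)^2\le\big(\Psi(L)+C\log L\big)\|X\|_F^2. \tag{2.3}$$
*For arbitrary rows, (2.3) holds with the left side averaged over all sign changes of $X$. Consequently,*
$$k\le\Psi(L)+C\log L \tag{2.4}$$
*if $X$ is recoverable and has orthogonal rows, or if all its sign changes are recoverable.*

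The last hypothesis cannot be reduced to recoverability of $X$ alone. For even $P$, every scene with identical rows is recoverable, by Lemma 4.1 with a constant certificate.

Inequality (2.3) also limits approximate recovery. For orthogonal rows of equal norm, it combines with (2.2) to give
$$\frac{\|X^\varepsilon\|_{1,2}}{\|X\|_{1,2}}\le\left(\frac{\Psi(L)+C\log L}{k}\right)^{1/2}. \tag{2.5}$$
The local aggregation of rows in [2, section 2.2.3] does not increase the $\ell_{1,2}$ norm, so it cannot restore the missing amplitude.

#### 2.2.2. Scenes that attain the bound

The next theorem, proved in section 4.2, shows that both terms of $\Psi$ are sharp in (2.3) and (2.4).

**Theorem 2.2.** *There is a set $T\subset[0,L]$ with $|T|\ge\Psi(L)-C\log L$ such that, for $N_v\ge|T|$, every scene on $T$ with orthogonal rows is uniquely recoverable.*

The set consists of zeros of a slowly modulated sine wave. Informally, the conditions for recovery allow the amplitude of this wave to grow outside $[0,L]$ like the square root of the distance. By analyticity, this growth produces an additional phase of about $\log^2L/(4\pi)$ inside the interval from each end. Every increment of $\pi$ gives one more scatterer.

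#### 2.2.3. Correlated rows and imaging meshes

The bound (2.4) persists for well conditioned rows and after discretization. A *mesh* is a finite subset of $\Omega$ whose periodic extension has gaps of at most $1/2$. Recoverability on a mesh means that $X$ and all competitors are supported there. Let $\widehat X$ be the matrix with rows $\hat x_j=x_j/\|x_j\|_2$.

**Theorem 2.3.** *Let $X$ have $k$ points in $[0,L]$, and suppose that the eigenvalues of $\widehat X\widehat X^*$ are at least $1/\kappa$. If $X$ is recoverable, on $\Omega$ or on a mesh, then $k\le\Psi(L)+C_\kappa\log L$, where $C_\kappa$ depends only on $\kappa$.*

#### 2.2.4. Comparison with a single view

**Theorem 2.4.** *If every single view scene with values $\pm1$ on $T\subset[0,L]$ is recoverable, then*
$$|T|\le\frac L2+\frac{\log^2L}{2\pi^2}+C\log L.$$
*Conversely, there is a set $T\subset[0,L]$ with*
$$|T|\ge\frac L2+\frac{\log^2L}{2\pi^2}-C\log L$$
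*on which every scene, with any number of views and any rows, is uniquely recoverable.*

Thus orthogonality doubles the first term and leaves the second unchanged. Theorems 2.3 and 2.4 are proved in section 4.4.

## 3. SAR imaging

### 3.1. The data model

Consider a sub-aperture of length $a$ at range $\bar L$, with central wavelength $\bar\lambda$. In [2, section 3.2], an antenna at offset $a\xi$ and a point at cross-range $y$ contribute the factor $\exp[-4\pi ia\xi y/(\bar\lambda\bar L)]$ to the sensing matrix. This is (2.1) with $t=2ay/(\bar\lambda\bar L)$. Our unit of length is therefore $\bar\lambda\bar L/(2a)$.

### 3.2. Isotropic scatterers

Suppose that consecutive sub-apertures are shifted by one antenna step, so that together they span a length $A=a(P+N_v-1)/P$. With the phase linearized along this aperture, as in [2, Appendix A], an isotropic scatterer of reflectivity $\rho_j$ has the row
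$$x_j=\rho_j\big(e^{-2\pi ivt_j/P}\big)_{v=0}^{N_v-1}.$$
The same data can be processed by SMV over the full aperture. The next result answers the question in [2, section 3.3] negatively, as far as the values of the reconstruction are concerned.

**Corollary 3.1.** *In this model, let $N_v=2MP$ for an integer $M\ge1$. Place scatterers with $|\rho_j|=1$ at all points $j/M\in[0,L]$. Then SMV over the full aperture recovers the scene uniquely from noiseless data, whereas every MMV reconstruction satisfies*
$$\|X^\varepsilon\|_{1,2}\le C\sqrt{a/A}\,\|X\|_{1,2}.$$

### 3.3. Range and cross-range

When a frequency sub-band is used as well, the simplest model has separable sensing vectors $g_1(t)\otimes g_2(t')$. Here $g_1,g_2$ have the form (2.1), with periods $P_1,P_2$.

**Corollary 3.2.** *In the separable model, let $L_i\ge2$ and $P_i\ge2L_i$, and allow any number of views. The largest recoverable scene with orthogonal rows in $[0,L_1]\times[0,L_2]$ has*
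$$\big(\Psi(L_1)+O(\log L_1)\big)\big(\Psi(L_2)+O(\log L_2)\big)$$
*points. The same holds for unique recovery.*

Both corollaries are proved in section 4.5.

## 4. Proofs

### 4.1. Two basic lemmas

Let $\mathcal P$ be the span of the functions $e^{2\pi i\xi_nt}$. It is invariant under conjugation and translation, and its elements have $P$-periodic modulus. We use the classical inequalities [1]
$$\|f'\|_\infty\le\pi\|f\|_\infty,\qquad |f(z)|\le e^{\pi|\operatorname{Im}z|}\|f\|_\infty,\qquad f\in\mathcal P. \tag{4.1}$$
The first lemma is the standard dual certificate criterion; see [4, 13, 15].

**Lemma 4.1.** *A scene $X$ is recoverable if and only if there is a row vector $Q$ with entries in $\mathcal P$ such that $Q(t_j)=\hat x_j$ and $\|Q(t)\|_2\le1$ on $\Omega$. For recovery on a mesh, the inequality is required only on the mesh. If it is strict off the support and the $g(t_j)$ are linearly independent, recovery is unique.*

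*Proof.* The minimum $\mathcal N$ is a norm of the data. Its dual norm at $Y$ is $\sup_t\|Q(t)\|_2$, where $Q(t)=g(t)^*Y$. Hence $X$ is recoverable exactly when some $Q$ bounded by one satisfies $\operatorname{Re}\sum_jx_jQ(t_j)^*=\sum_j\|x_j\|_2$. This means that $Q(t_j)=\hat x_j$. Every other minimizer satisfies the same equality with this $Q$, so it is supported where $\|Q\|_2=1$. Uniqueness follows. ∎

The second lemma, proved in the appendix, supplies the modulated wave. For a parameter $R$, put
$$\delta(z)=\operatorname{dist}(z,\{0,L\}+P\mathbb Z),\qquad d(t)=\sqrt{R^2+\delta(t)^2},\qquad J_u=[u,L-u].$$
Until $R$ is fixed at the end of section 4.2, the constants $c,C$ do not depend on it.

**Lemma 4.2.** *Let $R$ be sufficiently large, $L\ge R^5$ and $P\ge2L$. There are smooth real functions $\alpha,\theta$ on $\mathbb R$, with $\theta(t+P)=\theta(t)+\pi P$, such that $H=e^\alpha\sin\theta$ belongs to $\mathcal P$ and:*

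*(a) $|\theta'-\pi|\le1$ and $c\le e^{2\alpha}\le Cd/R$ everywhere;*

*(b) $e^{2\alpha}\ge c\min(d,L)/R$ outside $[0,L]+P\mathbb Z$;*

*(c) $|\alpha^{(n)}|+|(\theta'-\pi)^{(n)}|\le C\delta^{-n-2/3}$ on $J_{R^4}$, for $n=0,1,2$;*

*(d) $\theta(L)-\theta(0)=\pi\Psi(L)+O(\log R\,\log L)$.*

The real zeros $\tau_n$ of $H$ are given by $\theta(\tau_n)=\pi n$. By (a), consecutive zeros are between $1/2$ and $2$ apart. There are $P$ of them per period, and $e^{i\pi t}H(t)$ is a polynomial of degree at most $P$ in $e^{2\pi it/P}$. Therefore
$$H(z)=\text{const}\cdot\prod_{n=1}^P\sin\frac{\pi(z-\tau_n)}P. \tag{4.2}$$

### 4.2. Proof of Theorem 2.2

For bounded $L$ the claim follows by enlarging $C$, so assume $L\ge R^5$. Let $T=\{\tau_j:j\in\mathcal J\}$ be the set of zeros in $J_{4R^4}$. For fixed $R$, parts (a) and (d) give $|T|=\Psi(L)+O(\log L)$. We construct real functions $q_j\in\mathcal P$ with
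$$q_j(\tau_l)=\delta_{jl}\quad(j,l\in\mathcal J),\qquad \sum_{j\in\mathcal J}q_j^2<1\quad\text{on }\Omega\setminus T. \tag{4.3}$$
The first condition implies that the $g(\tau_j)$ are independent. For orthogonal rows, $Q=\sum_jq_j\hat x_j$ satisfies $\|Q\|_2^2=\sum_jq_j^2$, so Lemma 4.1 then proves the theorem. Inequalities of the form (4.3) go back to Fejér's work on Lagrange interpolation [5].

Write $\operatorname{ct}(s)=(\pi/P)\cot(\pi s/P)$, so that $|\operatorname{ct}(s)|\le1/\operatorname{dist}(s,P\mathbb Z)$. Let $u_j$ be a zero of $H$ within distance $2$ of an endpoint of $[0,L]$ nearest to $\tau_j$. Define
$$\beta_j=\alpha'(\tau_j)+\frac{\theta''(\tau_j)}{2\theta'(\tau_j)},\qquad c_j=\frac{\beta_j}{\operatorname{ct}(\tau_j-u_j)},$$
$$q_j(t)=\frac{H(t)}{H'(\tau_j)}\big[\operatorname{ct}(t-\tau_j)-c_j\operatorname{ct}(t-u_j)\big].$$
By (4.2), these functions belong to $\mathcal P$ and have the required values on $T$. The second term is chosen to make $q_j'(\tau_j)=0$. Since $|\tau_j-u_j|\le\delta(\tau_j)+2\le P/3$, part (c) gives
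$$|c_j|\le C\delta(\tau_j)^{-2/3},\qquad \sum_jc_j^2\le CR^{-4/3}. \tag{4.4}$$

**Points outside $J_{2R^4}+P\mathbb Z$.** Such a point $t$ is at distance at least $d(t)/2$ from $T+P\mathbb Z$. By (a),
$$H(t)^2\sum_{j\in\mathcal J}\operatorname{ct}(t-\tau_j)^2\le\frac{Cd(t)}R\cdot\frac1{d(t)}=\frac CR.$$
If $\varrho=\operatorname{dist}(t,u_j+P\mathbb Z)$, then (a) also gives $|H(t)|\le C\sqrt{1+\varrho}\,\min(1,\varrho)$. Thus $|H(t)\operatorname{ct}(t-u_j)|\le C$. Using $|H'(\tau_j)|\ge c$ and (4.4), we obtain $\sum_jq_j(t)^2\le C/R$.

**Points in $J_{2R^4}\setminus T$.** If $\sin\theta(t)=0$, all the $q_j(t)$ vanish. Otherwise, write $\delta=\delta(t)$, $\theta=\theta(t)$ and $s=t-\tau_j$. Then
$$q_j(t)=\frac{\sin(\theta-\pi j)}{\theta-\pi j}\,U_jV_j, \tag{4.5}$$
where
$$U_j=e^{\alpha(t)-\alpha(\tau_j)}\frac{\theta-\pi j}{\theta'(\tau_j)s},\qquad V_j=s\operatorname{ct}(s)-c_js\operatorname{ct}(t-u_j).$$
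By (a), $|\theta-\pi j|$ is comparable to $|s|$.

First suppose that $|s|\le\delta/2$. The segment from $t$ to $\tau_j$ lies in $J_{R^4}$, at distance comparable to $\delta$ from $\{0,L\}$. Taylor's formula, (c) and (4.4) give
$$U_j=1+\beta_js+O(s^2\delta^{-8/3}),\qquad c_j\operatorname{ct}(t-u_j)=\beta_j+O(|s|\delta^{-8/3}).$$
Here $1/2\le s\operatorname{ct}(s)\le1$ and $|\beta_js|\le C\delta^{-2/3}$. Hence $0\le V_j\le1-\beta_js+Cs^2\delta^{-8/3}$. The linear terms cancel in the product, leaving
$$(U_jV_j)^2\le1+Cs^2\delta^{-8/3}.$$
There are at most $C\delta$ such indices.

Next suppose that $|s|>\delta/2$. Part (c) gives $U_j=1+O(R^{-8/3})$. Since $|s|\le P/2$, we also have $|V_j|\le1+C|c_j||s|/\delta$.

Combining the two cases and using Cauchy–Schwarz, (4.4) and $\delta\ge2R^4$, we get
$$\sum_{j\in\mathcal J}\frac{(U_jV_j)^2-1}{(\theta-\pi j)^2}\le C\delta^{-5/3}+C\sum_{j:\,|s|>\delta/2}\left(\frac{R^{-8/3}}{s^2}+\frac{|c_j|}{\delta|s|}+\frac{c_j^2}{\delta^2}\right)\le\frac{C}{R^2\delta}.$$
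Now $\sum_{n\in\mathbb Z}(\theta-\pi n)^{-2}=1/\sin^2\theta$. The zeros beyond the endpoint nearest to $t$ are not in $T$, and they contribute at least $c/\delta$ to this series. By (4.5),
$$\sum_{j\in\mathcal J}q_j(t)^2\le1-\big(c-CR^{-2}\big)\frac{\sin^2\theta}{\delta}.$$
For a sufficiently large absolute constant $R$, the estimates in the two regions prove (4.3). ∎

We keep this value of $R$ from now on.

### 4.3. Proof of Theorem 2.1

The same wave gives a sampling formula, from which we build a competing scene.

**Lemma 4.3.** *There are nodes $y_n\in\mathbb R$, weights $\omega_n>0$ and real functions $\varphi_n$, for $n\in\mathbb Z$, such that for $t\in[0,L]$ and $|\xi|\le1/2$,*
$$e^{-2\pi i\xi t}=\sum_n\varphi_n(t)e^{-2\pi i\xi y_n},\qquad \sum_n\frac{\varphi_n(t)^2}{\omega_n}\le1,\qquad \sum_n\omega_n\le\Psi(L)+C\log L.$$

*Proof.* Let $K\ge R^5$ be a constant to be chosen. Apply the construction of section 4.2 with length $\ell=L+2K+1$ and auxiliary period $P_0=\lceil4\ell^2\rceil$. All the notation of that section now refers to these parameters. For $t\in[K,\ell-K]$, set
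$$f_n(t)=\operatorname{sinc}\frac{\pi(\tau_n-t)}\ell\cdot\frac{H(t)}{H'(\tau_n)(t-\tau_n)},$$
where $\operatorname{sinc}x=(\sin x)/x$. With $\nu=1-1/\ell$, we have
$$e^{-2\pi i\xi t}=\sum_nf_n(t)e^{-2\pi i\xi\tau_n},\qquad|\xi|\le\nu/2. \tag{4.6}$$
This is immediate if $H(t)=0$. Otherwise, apply the residue theorem to
$$\frac{e^{-2\pi i\xi z}\operatorname{sinc}(\pi(z-t)/\ell)}{H(z)(z-t)}$$
on squares centered at $t$ whose half-sides are multiples of $P_0$. By (4.2), $|H(z)|$ is at least a fixed multiple of $e^{\pi|\operatorname{Im}z|}$ on these contours. The integrand is therefore $O(|z|^{-2})$, and (4.6) follows.

Put $b_n=1+\operatorname{dist}(\tau_n,[0,\ell])$ and
$$\omega_n=\begin{cases}1+K/\delta(\tau_n),&n\in\mathcal J,\\ \min(1/b_n,\ \ell/b_n^2),&n\notin\mathcal J.\end{cases}$$
These weights sum to at most $\Psi(\ell)+CK\log\ell$. We now estimate $\sum_nf_n(t)^2/\omega_n$ with constants independent of $K$. Write $\delta=\delta(t)\ge K$, and note that $|H(t)|\le C$ by (c).

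For $j\in\mathcal J$, the bound $|1/s-\operatorname{ct}(s)|\le C|s|/P_0^2$ gives
$$|f_j(t)|\le|q_j(t)|+C|c_j|/\delta+C\ell/P_0^2.$$
By (4.3), (4.4) and the triangle inequality, $\sum_{j\in\mathcal J}f_j(t)^2\le1+C/\delta$.

For $n\notin\mathcal J$, we have $|t-\tau_n|\ge c(\delta+b_n)$, and the sinc factor is at most $C\min(1,\ell/b_n)$ in modulus. Hence
$$\frac{f_n(t)^2}{\omega_n}\le\frac{C\min(b_n,\ell)}{e^{2\alpha(\tau_n)}(\delta+b_n)^2}.$$
If $b_n\le\ell^2$, parts (a) and (b) give $e^{2\alpha(\tau_n)}\ge c\min(b_n,\ell)$, so these terms sum to at most $C/\delta$. By (a), the remaining terms sum to at most $C/\ell\le C/\delta$.

Finally, choose $j$ with $|\theta(t)-\pi j|\le\pi/2$. Then $|t-\tau_j|\le1$, so $j\in\mathcal J$, and $f_j(t)^2\ge c$ by (a) and (c). Moreover,
$$1-\frac1{\omega_j}=\frac K{\delta(\tau_j)+K}\ge\frac K{3\delta}.$$
All other weights in $\mathcal J$ are at least one. Thus
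$$\sum_n\frac{f_n(t)^2}{\omega_n}\le1+\frac{C-cK}{\delta}\le1$$
for a sufficiently large absolute constant $K$. Since $L/\nu\le L+1$, the lemma follows from (4.6) with $\varphi_n(t)=f_n(K+t/\nu)$ and $y_n=\nu(\tau_n-K)$. ∎

Given $X$, place the row $z_n=\sum_j\varphi_n(t_j)x_j$ at $y_n$. Reduce the nodes modulo $P$, adjusting signs and merging coincident points. By Lemma 4.3, the resulting scene has the same data as $X$. Therefore
$$\mathcal N(X)^2\le\Big(\sum_n\|z_n\|_2\Big)^2\le\Big(\sum_n\omega_n\Big)\sum_n\frac{\|z_n\|_2^2}{\omega_n}.$$
For orthogonal rows, $\|z_n\|_2^2=\sum_j\varphi_n(t_j)^2\|x_j\|_2^2$. For arbitrary rows, this identity holds on average over sign changes. The last sum is then at most $\|X\|_F^2$, which proves both forms of (2.3).

By Lemma 4.1, normalizing the rows preserves recoverability. For unit rows, either hypothesis of (2.4) gives $k^2\le(\Psi(L)+C\log L)k$. ∎

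### 4.4. Proofs of Theorems 2.3 and 2.4

**The example in Theorem 2.4.** We may assume that $L$ is large. Apply (4.3) with period $P'=\lfloor P/2\rfloor$ and length $L'=LP'/P=L/2+O(1)$, noting that $P'\ge2L'$. Put $t_j=P\tau_j/P'$. The functions
$$p_j(t)=e^{i\pi(P-2P')(t-t_j)/P}\,q_j(P't/P)^2$$
belong to $\mathcal P$ and satisfy $p_j(t_l)=\delta_{jl}$. Also, $\sum_j|p_j|<1$ elsewhere in $\Omega$. Lemma 4.1 applies to $Q=\sum_jp_j\hat x_j$ for any rows. The number of points is $\Psi(L')+O(\log L)$, as required.

**The upper bounds.** Let $p=1$ in Theorem 2.3 and $p=2$ in Theorem 2.4, and let $k$ be the number of points. When $p=1$, constants may depend on $\kappa$.

*Step 1: interpolating functions.* For $p=1$, let $Q$ be a certificate. Applying (4.1) to its scalar projections gives $\|Q\|_\infty\le1+(\pi/4)\|Q\|_\infty$, so $\|Q\|_\infty<5$. The entries $q_j$ of $Q\widehat X^*(\widehat X\widehat X^*)^{-1}$ therefore satisfy
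$$q_j(t_l)=\delta_{jl},\qquad\sum_j|q_j|^2\le25\kappa. \tag{4.7}$$
For $p=2$, take real parts of the certificates. For each sign pattern $\sigma$, this gives a real $f_\sigma\in\mathcal P$ with
$$\|f_\sigma\|_\infty\le1,\qquad f_\sigma(t_j)=\sigma_j,\qquad f_\sigma'(t_j)=0. \tag{4.8}$$
Such derivative conditions also underlie the example in [7]. In both cases, (4.1) shows that the points are at least $c$ apart.

*Step 2: a counting identity.* Translate the points into $[1,\ell-1]$, where now $\ell=L+2$. On the strip $|\operatorname{Im}\zeta|<\pi$, use the change of variable
$$z=\frac\ell2\Big(1+\tanh\frac\zeta2\Big).$$
The points $t_j$ correspond to real numbers $s_j$ with $|s_j|\le\log\ell$. By separation, a unit interval centered at $s$ contains at most $Cn(s)$ of them, where
$$n(s)=2+\ell e^{-|s|}.$$
Define
$$S(\zeta)=\exp\Big(-\frac{\pi\ell}{2\cosh(\zeta/2)}\Big),\qquad B(\zeta)=\prod_{j=1}^k\tanh\frac{\zeta-s_j}4,\qquad \Phi=\frac S{B^p}.$$
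For $\zeta/2=x+iy$ with $|y|<\pi/2$,
$$\operatorname{Re}\frac1{\cosh(x+iy)}=\frac{\cosh x\cos y}{|\cosh(x+iy)|^2}\ge\frac{|\sin y|\cos y}{|\cosh(x+iy)|^2}=|\operatorname{Im}\tanh(x+iy)|.$$
Thus $|S|\le e^{-\pi|\operatorname{Im}z|}\le1$, and (4.1) gives $|fS|\le\|f\|_\infty$ for $f\in\mathcal P$.

Since $\int_{\mathbb R}\log|\coth(s/4)|\,ds=\pi^2$ and $\int_{\mathbb R}\operatorname{sech}(s/2)\,ds=2\pi$, we have
$$\int_{\mathbb R}\log|\Phi(s)|\,ds=\pi^2(pk-\ell). \tag{4.9}$$

*Step 3: a local estimate.* Let $I$ be a unit interval centered at $s_0$, and put $n=n(s_0)$. We claim that
$$\big|\{s\in I:|\Phi(s)|^{1/p}>C\eta\sqrt n\}\big|\le C/\eta,\qquad\eta\ge1. \tag{4.10}$$

The variable $w=\tanh((\zeta-s_0)/4)$ maps the strip onto the unit disk. It maps $I$ into $[-1/8,1/8]$, distorting lengths on $I$ by bounded factors. In this variable, $B$ is a finite Blaschke product with real zeros $w_j$, so $|B|\to1$ uniformly as $|w|\to1$. Integrating over circles of radius tending to one gives two facts, for $f$ and $h$ holomorphic in the disk:

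1. The sum of the residues of $f\Phi$ has modulus at most $\sup|fS|$.
2. On $|w|\le1/2$, the function $h\Phi$ differs from the sum of its principal parts by at most $2\sup|h|$.

For $p=2$, write the principal parts of $\Phi$ as $\gamma_j(w-w_j)^{-2}+r_j(w-w_j)^{-1}$. Their coefficients are real. By (4.8), the residues of $f_\sigma\Phi$ and $wf_\sigma\Phi$ at $w_j$ are $\sigma_jr_j$ and $\sigma_j(\gamma_j+w_jr_j)$. Choosing the signs in the first fact gives $\sum|r_j|\le1$ and $\sum|\gamma_j+w_jr_j|\le1$, so $\sum|\gamma_j|\le2$. By the second fact,
$$|\Phi|\le2+\sum_j\frac{|\gamma_j|+2|r_j|}{|w-w_j|^2}\qquad\text{on }I.$$
Remove the intervals of radius $1/(8\eta n)$ about the $w_j$. Only $Cn$ of them meet the image of $I$, so this removes length at most $C/\eta$. The displayed sum has integral at most $C\eta n$ over what remains. It therefore exceeds $\eta^2n$ there on a set of length at most $C/\eta$. This proves (4.10) for $p=2$.

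For $p=1$, let $r_j$ be the real residues of $\Phi$. Apply the first fact to $f=\sum_jr_jq_j$. By (4.7), it gives $\sum_jr_j^2\le25\kappa$. Take $h(w)=(1-w^2)^2$. Since $h(w_j)^2\le Ce^{-2|s_j-s_0|}$ and $n(s)\le ne^{|s-s_0|}$, we have $\sum_jh(w_j)^2\le Cn$. Consequently,
$$\sum_j|h(w_j)r_j|\le C\sqrt n.$$
Boole's identity (see [11]) states that for finitely many $e_j>0$, real $w_j$ and $\lambda>0$,
$$\Big|\Big\{w\in\mathbb R:\Big|\sum_j\frac{e_j}{w-w_j}\Big|>\lambda\Big\}\Big|=\frac2\lambda\sum_je_j.$$
Apply it separately to the positive and negative residues of $h\Phi$, with $\lambda=\eta\sqrt n$. Since $|h|\le4$ in the disk and $h\ge1/2$ on $I$, the second fact gives (4.10).

*Step 4: summation.* Integrating (4.10) against $d\eta/\eta$ yields
$$\int_I\log|\Phi|\,ds\le\frac p2\log n(s_0)+C.$$
Sum over the integers $|s_0|\le3\log\ell+1$. Since $\log n(s_0)\le\max(\log\ell-|s_0|,0)+\log3$, the total is at most $(p/2)\log^2\ell+C\log\ell$.

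On the rest of the line, $\log|\Phi(s)|\le Ck\,e^{-(|s|-\log\ell)/2}$. This contributes at most $Ck/\ell\le C$, by separation. Substitution in (4.9) gives
$$k\le\frac\ell p+\frac{\log^2\ell}{2\pi^2}+C\log\ell,$$
which proves both upper bounds. ∎

### 4.5. Proofs of the corollaries

Lemma 4.1 holds, with the same proof, for the full aperture and for the separable model.

In Corollary 3.1, the rows are orthogonal by summation of a geometric series. Since $k\ge ML$ and $A/a\le3M$, inequality (2.5) gives the MMV bound. For SMV, use the Fejér kernel
$$\mathcal F(t)=\left(\frac{\sin\pi Mt}{MP\sin(\pi t/P)}\right)^2.$$
Its $MP$ translates by $j/M$ sum to one. Each equals one at its own lattice point, vanishes at the others, and is positive off the lattice. The function
$$Q(t)=\sum_j\rho_je^{2\pi i(M-1/2)(t-t_j)}\mathcal F(t-t_j)$$
uses only frequencies measured by the full aperture. Some translates are omitted from this sum, so $|Q|<1$ off the support. The individual summands show that the sensing vectors on the support are independent, and recovery is unique.

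For Corollary 3.2, the products of the functions in (4.3) satisfy (4.3) on $T_1\times T_2$, which gives the lower bound. Multiplying the two formulas of Lemma 4.3 gives a sampling formula on the rectangle, with product weights. The argument at the end of section 4.3 then gives the upper bound. ∎

## 5. Summary

For a uniformly sampled linear sub-aperture, with minimization over a full window of length at least $2L$, we found the first two terms of the largest number of recoverable scatterers in an interval of length $L$. Orthogonal rows allow asymptotically one scatterer per Rayleigh length of the sub-aperture, however many views are used. Recovery of all single view reflectivities allows half as many. In both cases, the best placement adds $\log^2L/(2\pi^2)$ scatterers.

This excess is unbounded but grows slowly, and we have not estimated the constants in the $O(\log L)$ remainder. The results concern the most favorable supports. They do not determine the separation that guarantees recovery on every support.

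## Appendix A. Proof of Lemma 4.2

**A conformal coordinate.** For $\operatorname{Im}z<0$, let
$$\zeta(z)=\log\frac{\sin(\pi z/P)}{\sin(\pi(L-z)/P)}.$$
The reciprocal of the quotient is $\sin(\pi L/P)\cot(\pi z/P)-\cos(\pi L/P)$, which has positive imaginary part. We can therefore take $\zeta$ holomorphic and $P$-periodic, with $-\pi<\operatorname{Im}\zeta<0$ and a finite limit as $\operatorname{Im}z\to-\infty$. Its boundary values have imaginary part $0$ on $(0,L)$ and $-\pi$ on $(L,P)$.

For $-R\le\operatorname{Im}z\le0$, the modulus of $\sin(\pi z/P)$ is comparable to $\operatorname{dist}(z,P\mathbb Z)/P$. Of the distances from $z$ to $P\mathbb Z$ and $L+P\mathbb Z$, the smaller is $\delta$, and the larger is comparable to $\max(\delta,L)$. Together with $\zeta'=\operatorname{ct}(z)+\operatorname{ct}(L-z)$, this gives
$$|\operatorname{Re}\zeta|=\log\frac L{\min(\delta,L)}+O(1),\qquad|\zeta^{(n)}|\le C_n\delta^{-n}\quad(n\ge1). \tag{A.1}$$

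**The modulation.** Put $\Lambda=\log(L/R)$, and define $\chi$ on $|\operatorname{Im}\zeta|\le\pi$ by
$$\chi(0)=0,\qquad2\pi\chi'(\zeta)=\Lambda-4\log\cosh(\zeta/4).$$
It is real on the real axis, and $2\pi\chi'(\zeta)=\Lambda-|\operatorname{Re}\zeta|+O(1)$. Each higher derivative is bounded independently of $\Lambda$. Set
$$F(z)=i\chi(\zeta(z)),\qquad m(t)=e^{F(t-iR)}.$$
Note that $\delta(t-iR)=d(t)$. Integrating $\chi'$ vertically from $\operatorname{Re}\zeta$ to $\zeta=\zeta(t-iR)$ and using (A.1), we obtain
$$F(t-iR)=i\chi(\operatorname{Re}\zeta)+\frac{|\operatorname{Im}\zeta|}{2\pi}\log\frac{\min(d,L)}R+O(1). \tag{A.2}$$
Hence $c\le|m|^2\le Cd/R$.

Outside $[0,L]+P\mathbb Z$, if $\delta(t)\ge R$, then (A.1) gives $|\operatorname{Im}\zeta|\ge\pi-CR/d$. Since $(R/d)\log(d/R)\le1$, it follows that $|m|^2\ge c\min(d,L)/R$. If $\delta(t)<R$, the same bound follows from $|m|\ge c$.

For $-R\le\operatorname{Im}z\le0$ and $\delta(z)\ge R$, the chain rule gives
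$$|F^{(n)}(z)|\le C_n\frac{\log(e\delta(z)/R)}{\delta(z)^n},\qquad n\ge1. \tag{A.3}$$
On $J_{R^4}$, the function $F$ and its derivatives are purely imaginary, and $R\le\delta^{1/4}$. Integrating from $t$ to $t-iR$ and using (A.3), we get there, for $n=0,1,2$,
$$|\operatorname{Re}F^{(n)}(t-iR)|+|F^{(n+1)}(t-iR)|\le\frac{CR\log(e\delta)}{\delta^{n+1}}\le C\delta^{-n-2/3}. \tag{A.4}$$

**Restriction to the measured frequencies.** The function $m$ is periodic and extends to a bounded holomorphic function in the lower half-plane. Its frequencies are thus $-n/P$, with $n\ge0$. Fix a Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $e^{i\pi t}(m*\psi)(t)$ belongs to $\mathcal P$.

By (A.3), $|F^{(n)}(t-iR)|\le C_nd^{-n/2}$ for $n\ge1$. Consequently, $|m^{(n)}|\le C_nd^{(1-n)/2}$, and $1/m$ and its derivatives are bounded. The function $\psi$ has integral one, and its higher moments vanish. Use Taylor's formula with a remainder of order nine, together with $1/d(u)\le(1+|u-t|)/d(t)$. This gives
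$$|(m*\psi-m)^{(n)}(t)|\le Cd(t)^{-4}\int|\psi(s)|\,|s|^9(1+|s|)^4\,ds\le Cd(t)^{-4},\qquad0\le n\le3.$$
For large $R$ we can therefore write $m*\psi=me^E$, where $E$ is periodic and $|E^{(n)}|\le Cd^{-4}$ for $n\le3$. Define
$$\alpha(t)+i\theta(t)=i\pi t+F(t-iR)+E(t).$$
Then $H=\operatorname{Im}[e^{i\pi t}(m*\psi)]$ belongs to $\mathcal P$, and $\theta(t)-\pi t$ is periodic. The bounds on $m$, together with $|\theta'-\pi|\le CR^{-1/2}$, prove (a) and (b). Part (c) follows from (A.4).

Finally, at $t=0$ and $t=L$ we have $d=R$, and $\operatorname{Re}\zeta(t-iR)$ equals $-\Lambda+O(1)$ and $\Lambda+O(1)$, respectively. By (A.2),
$$\theta(L)-\theta(0)=\pi L+\frac1{2\pi}\int_{-\Lambda}^{\Lambda}(\Lambda-|s|)\,ds+O(\Lambda)=\pi L+\frac{\Lambda^2}{2\pi}+O(\Lambda).$$
This proves (d). ∎
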